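\documentclass{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lt}[1]{\lVert #1\rVert_{L_2}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cons}{Cons}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

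\begin{document}

\title{Tight Communication, Linear Oracle and Data Complexity of Constrained
Decentralized Optimization in Every Norm:\\ a Martingale Sliding Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized convex optimization in an arbitrary normed space. Each worker
reaches its objective through a data oracle and its private constraint set through a
linear optimization (LO) oracle. For Lipschitz objectives, we show that the optimal error
after $N$ communication rounds, $T$ LO calls and $S$ data calls is, up to universal
constants,
\[
\beta_N/N+\tau_T/\sqrt T+\gamma_S/\sqrt S .
\]
Here $\beta_n$, $\tau_n$ and $\gamma_n$ are the $n$-step UMD (unconditional martingale
differences), martingale type and martingale cotype constants of the norm. One algorithm
attains all three terms on every graph, and it accelerates on smooth objectives. The lower
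bound covers all randomized algorithms in high dimension, meaning on the $\ell_2$-sum of
many copies of the space, which has the same constants. In this regime, the Euclidean
communication complexity $O(1/\varepsilon)$ is attainable if and only if the space is UMD.
This remains true when the workers know their sets completely and send exponentially long
messages. All three Euclidean rates hold together only in spaces isomorphic to a Hilbert
space.
\end{abstract}

\section{Introduction}
Workers that train a model without pooling their data pay for three things: accessing the
data, exchanging messages, and respecting their constraints. We study these costs for the
problem
\begin{equation}\label{eq:problem}
f^*=\min\Big\{\frac1m\sum_{i=1}^m f_i(x)\;:\;x\in\cX_1\cap\dots\cap\cX_m\Big\}
\end{equation}
in a finite-dimensional real normed space $(E,\norm\cdot)$ with dual $(E^*,\norm\cdot_*)$.
The convex function $f_i$ and the convex set $\cX_i$ belong to worker $i$. This worker can
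sample a subgradient of $f_i$, and it can minimize a linear function over $\cX_i$.

The workers are the vertices of a connected graph $G=(\mathcal N,\mathcal E)$ with
$m\ge2$, and they talk only to their neighbors. Worker $i$ must output a point
$p_i\in\cX_i$. Given edge weights $c_{ij}\ge0$ that sum to one and a penalty $\Lambda>0$,
we define the consensus gap and the error by
\begin{equation}\label{eq:err}
\Cons(p)=\sum_{\{i,j\}\in\mathcal E}c_{ij}\norm{p_i-p_j},\qquad
\Err(p)=\frac1m\sum_{i=1}^m f_i(p_i)-f^*+\Lambda\Cons(p).
\end{equation}
The error bounds the primal gap. If the consensus constraints have a Lagrange multiplier,
the weights are positive and $\Lambda$ is large enough, then the primal gap is at least
$-\frac\Lambda2\Cons(p)$. In that case we also have $\Cons(p)\le2\Err(p)/\Lambda$.

For smooth objectives in the Euclidean norm, Nguyen, Li and Zhao \cite{NLZ} make the primal
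and consensus gaps at most $\varepsilon$ with $O(\varepsilon^{-1/2}+\sigma^2\varepsilon^{-2})$
samples, $O(\varepsilon^{-1})$ communication rounds and $O(\varepsilon^{-2})$ LO calls.
They suspect that the last bound is hard to improve. Their setup allows a general norm, but
their theorem is Euclidean, and the sets that motivate it, such as $\ell_1$ and nuclear
norm balls, come with other norms. For example, workers that have to agree on a probability
vector in $\R^d$ want to agree in total variation, and a Euclidean guarantee then loses a
factor $\sqrt d$. This leads to the question that we answer: which property of the norm is
responsible for each of the three rates, and what is the optimal rate when it fails?

\subsection{Related works}
The method of \cite{NLZ} combines primal-dual sliding \cite{LLZ,LOZ} with conditional
gradient sliding \cite{LZ}. Decentralized Frank--Wolfe \cite{Wai} treats a set shared by
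all workers. The usual primal-dual analysis needs one strongly convex prox-function for the
norm and another for its dual. By Kwapie\'n's theorem \cite{Kw}, both exist with
dimension-free constants only in spaces isomorphic to a Hilbert space. Sherman \cite{Sh}
got around this obstacle for $\ell_\infty$--$\ell_1$ bilinear games with a joint
primal-dual regularizer.

The communication lower bounds in \cite{AS,Scaman}, and the recent theory of local affine
constraints \cite{Yar}, are Euclidean. Lower bounds on LO calls for a single set appear in
\cite{Lan13,Pok}; the second paper also controls the oracle's answers by thickening a
polytope with balls of varying radii. Gradient complexity is understood in $\ell_p$ spaces
\cite{NY,GN,CGM}. The general-norm bounds of \cite{GN,CGM} start from a fixed family of
linear functionals. Our bound for data calls uses the same kind of smoothed maximum, with
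functionals generated by a martingale.

Martingales are a known tool in online learning. Martingale type characterizes the optimal
regret \cite{SST}, and the UMD property characterizes certain data-dependent regret bounds
\cite{ZigZag}. Our potentials follow the Burkholder method of \cite{ZigZag,FRS}. The
intuition behind our algorithm is the agreement protocol in which agents announce posterior
means \cite{GP,Aar}. The lower bounds borrow three further ideas: hiding a chain of vectors
by randomization \cite{WS}, passing to a vector-valued $L_2$ space to make the steps of a
martingale invisible to fixed functionals (as in Lancien's comparison of the dentability
and Szlenk indices \cite{Lancien}), and pointer chasing \cite{NW}. For background on UMD
spaces, see \cite{HNVW,Pisier}.

\subsection{Our Contributions}
First, we show that communication is governed by the UMD constant. For every norm, the
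optimal consensus gap after $N$ rounds is of order $\beta_N/N$ in high dimension. The main
point is necessity: any martingale with a large sign transform can be turned into two
intersecting convex sets on which agreement is slow. Thus communication complexity
characterizes UMD spaces, a class that arose in probability and harmonic analysis.

Second, we determine the other two costs in the same generality. LO calls are governed by
martingale type, and data calls by martingale cotype.

Third, we give one algorithm that meets the three bounds at once, so there is no trade-off
between them for the error \eqref{eq:err}. Each message consists of two vectors, and the
guarantee depends neither on $m$ nor on the topology. Table~\ref{tab:rates} lists some
cases. We count oracle calls and rounds only, and make no claim about arithmetic cost.

\begin{table}[htb]
\centering\small
\begin{tabular}{llccc}
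\toprule
Algorithm & Norm & Sampling & Communication & LO\\
\midrule
I-PDS \cite{NLZ} & Euclidean & $\varepsilon^{-1/2}+\sigma^2\varepsilon^{-2}$
 & $\varepsilon^{-1}$ & $\varepsilon^{-2}$\\
Algorithm \ref{alg:main} & $\ell_p$, Schatten-$p$ ($1<p<\infty$)
 & $\varepsilon^{-a/(a+2)}+\sigma^a\varepsilon^{-a}$ & $\varepsilon^{-1}$ & $\varepsilon^{-b}$\\
Algorithm \ref{alg:main} & $\ell_1^d$, nuclear ($d\times d$)
 & $\sqrt{\varepsilon^{-1}\log d}+\sigma^2\varepsilon^{-2}\log d$
 & $\varepsilon^{-1}\log d$ & $\varepsilon^{-2}d$\\
Algorithm \ref{alg:main} & $\ell_\infty^d$, spectral ($d\times d$)
 & $\sqrt{\varepsilon^{-1}d}+\sigma^2\varepsilon^{-2}d$
 & $\varepsilon^{-1}\log d$ & $\varepsilon^{-2}\log d$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for smooth convex objectives, with $a=\max\{p,2\}$ and
$b=\max\{p/(p-1),2\}$. The last three rows insert known martingale constants
\cite{HNVW,Pisier,Ran} into Theorem~\ref{thm:upper}.}\label{tab:rates}
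\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:main} states the results and
outlines the proofs, and Section~\ref{sec:disc} discusses their limits.
Appendix~\ref{app:network} treats distant workers. Appendix~\ref{app:proofs} contains the
complete proofs.

\section{Algorithms}\label{sec:alg}
We begin with an informal explanation. Suppose that two workers have a common prior on the
instance, and take turns announcing the conditional mean of a point
$x^*\in\cX_1\cap\cX_2$. The announcements $M_1,\dots,M_N$ form a martingale. The odd ones
lie in $\cX_1$ and the even ones lie in $\cX_2$. For even $N$, their two averages differ by
$\frac2N\sum_{r\text{ even}}(M_r-M_{r-1})$. This sum is a martingale transform, which is
exactly the kind of quantity that the UMD constant bounds. Our algorithm has no prior. It
uses potentials to make its iterates obey martingale inequalities deterministically.

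\textbf{Tokens.} All martingales in this paper are defined on finite probability spaces.
A \emph{token} has a closed ball $\cB$ centered at zero, a horizon $n$, and a continuous
convex cost $C:\cB^n\to\R$. Its \emph{value} is
\[
V(C)=\sup\{\E\,C(M_1,\dots,M_n):\ (M_s)\text{ is a martingale in }\cB\}.
\]
After $s$ steps the token stores a list $z\in\cB^s$ and a dual vector $w$. Initially the
list is empty and $w=0$. For $\xi\in\cB$, put $U_n(z;\xi)=C(z)$ and, for $s<n$,
\[
U_s(z;\xi)=\sup\{\E\,C(z,M_{s+1},\dots,M_n):\ (M_{s+1},\dots,M_n)
\text{ is a martingale in $\cB$ with mean }\xi\}.
\]
The potential of the token is $\Psi_s(z,w)=\sup_{\xi\in\cB}\{U_s(z;\xi)-\ip w\xi\}$. It
does not depend on the functions $f_i$ or the sets $\cX_i$. Algorithm~\ref{alg:track}
advances a group of tokens by one step without calling any oracle.

\textbf{Three clocks.} From now on $\cB$ is the ball of radius $R$ in $E$. We partition
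$(0,1]$ in three ways:
\begin{itemize}
\item into $N$ \emph{phases} $(\frac{r-1}N,\frac rN]$, on which we set $\epsilon(t)=(-1)^{r-1}$;
\item into $T$ \emph{LO intervals} $I'_l=(\frac{l-1}T,\frac lT]$;
\item into $S$ \emph{data intervals} $I_k=(t_{k-1},t_k]$, where $t_k=(k/S)^2$.
\end{itemize}
Let $J_1,\dots,J_n$ be the cells of the common refinement, in order. We identify
$z\in\cB^n$ with a path that is constant on each cell, and we set $z(0)=0$. Worker $i$
builds such a path $x_i$. As in other sliding methods, each oracle answer is reused
throughout its interval. Define
\[
\Delta_k(z)=\Big\lVert\frac1{|I_k|}\int_{I_k}z(t)\,dt-z(t_{k-1})\Big\rVert,
\qquad \Lambda_i=\Lambda\Big(\frac1m+\sum_{j:\{i,j\}\in\mathcal E}c_{ij}\Big).
\]
Given a parameter $\alpha\ge0$, we use three kinds of tokens.
\begin{itemize}
\item Each worker keeps a \emph{data token} on $\cB$ with horizon $n$ and cost
$\frac\alpha m\sum_{k=1}^S\Delta_k(z)^2$.
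\item Each edge $\{i,j\}$ has two \emph{edge tokens} on $\cB$ with horizon $n$ and cost
$\Lambda c_{ij}\norm{\int_0^1\epsilon(t)z(t)\,dt}$. One starts at $i$ and the other at $j$.
\item Each worker keeps a \emph{dual token} on the unit ball of $E^*$ with horizon $T$ and
cost $2R\sum_{l=1}^T\norm{z_l-z_{l-1}}_*$, where $z_0=0$.
\end{itemize}
The potential of an edge token depends on its list only through the partial integral of
$\epsilon z$. Sending this token therefore means sending two vectors.

\begin{algorithm}[htb]
\caption{Martingale sliding, as run by worker $i$}\label{alg:main}
\begin{algorithmic}
\State Set $y_i=0$.
\For{$s=1,\dots,n$}
\State If $J_s$ is the first cell of $I_k$, let $g_i$ be the answer of the data oracle at
\[
\underline x_{i,k}=\frac1{t_k}\Big(\int_0^{t_{k-1}}x_i(t)\,dt+|I_k|\,x_i(t_{k-1})\Big).
\]
\State If $J_s$ is the first cell of $I'_l$, call the LO oracle for
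 $v_{i,l}\in\argmin_{v\in\cX_i}\ip{-y_i}{v}$.
\State On $J_s$, set $x_i=\textsc{Track}\big(\text{data and edge tokens now at }i,\
 |J_s|(g_i/m+\Lambda_iy_i)\big)$.
\State If $J_s$ is the last cell of $I'_l$, set
 $y_i=\textsc{Track}\big(\text{dual token of }i,\ v_{i,l}-T\int_{I'_l}x_i\big)$.
\State If $J_s$ ends a phase and $s<n$, send each edge token across its edge.
\EndFor
\State Output $p_i=\frac1T\sum_{l=1}^Tv_{i,l}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Step $s$ of a group $\Pi$ of tokens with states $(z^\pi,w^\pi)$}\label{alg:track}
\begin{algorithmic}
\Procedure{Track}{$\Pi,g$}
\State Find $x$ in the ball of the tokens, and vectors $\tilde w^\pi$ with
$\sum_{\pi\in\Pi}\tilde w^\pi=g+\sum_{\pi\in\Pi}w^\pi$, such that
\begin{equation}\label{eq:track}
\ip gx+\sum_{\pi\in\Pi}\Psi^\pi_s\big((z^\pi,x),\tilde w^\pi\big)
\le\sum_{\pi\in\Pi}\Psi^\pi_{s-1}(z^\pi,w^\pi).
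\end{equation}
\State Append $x$ to each $z^\pi$, replace each $w^\pi$ by $\tilde w^\pi$, and return $x$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}
We first define the constants of the norm, the algorithms and the instances. For a
martingale $M_1,\dots,M_n$, put $M_0=0$ and $dM_t=M_t-M_{t-1}$. We write
$\Lt u=(\E\norm u^2)^{1/2}$.

\begin{definition}\label{def:const}
Let $\beta_n=\beta_n(E)$ and $\gamma_n=\gamma_n(E)$ be the least constants such that
\[
\Big\lVert\sum_{t=1}^n\epsilon_t\,dM_t\Big\rVert_{L_2}\le\beta_n\Lt{M_n},\qquad
\Big(\sum_{t=1}^n\Lt{dM_t}^2\Big)^{1/2}\le\gamma_n\Lt{M_n}
\]
for all $E$-valued martingales and all signs $\epsilon_t=\pm1$. Put $\tau_n=\gamma_n(E^*)$.
\end{definition}
By duality, $\tau_n$ is within a factor $2$ of the $n$-step martingale type $2$ constant of
$E$. The three sequences are nondecreasing. They equal $1$ in Euclidean space, so John's
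theorem bounds them by $\sqrt{\dim E}$ in general.

Let $\ell_2^K(E)$ be $E^K$ with the norm $(\sum_k\norm{x_k}^2)^{1/2}$. Summing the squared
inequalities over the blocks shows that $\ell_2^K(E)$ has the same three sequences as $E$.
Taking $K$ large is our high-dimensional regime. For $E=\R$ it is the usual Euclidean one.
Some such regime is needed for lower bounds, because cutting-plane methods converge
geometrically in a fixed dimension.

\begin{definition}
An \emph{$(N,T,S)$-algorithm} runs in phases separated by at most $N$ communication rounds.
In a round, each worker may send arbitrary messages to its neighbors. In phase $r$, worker
$i$ makes $T_{i,r}$ LO calls and $S_{i,r}$ data calls, chosen adaptively, subject to
$\sum_r\max_iT_{i,r}\le T$ and $\sum_r\max_iS_{i,r}\le S$. Shared randomness and arbitrary
measurable computations are allowed. Worker $i$ outputs $p_i\in\cX_i$.
\end{definition}

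\begin{assumption}\label{as:inst}
The sets $\cX_i\subseteq\cB$ are compact and convex and have a common point. The LO oracle
of worker $i$ returns an exact minimizer of the queried functional over $\cX_i$. Each $f_i$
is convex and $\Lambda$-Lipschitz on $\cB$, with subgradients $f_i'$ that satisfy
\[
f_i(y)\le f_i(x)+\ip{f_i'(x)}{y-x}+\tfrac L2\norm{y-x}^2+H\norm{y-x}
\qquad(x,y\in\cB).
\]
\end{assumption}
\begin{assumption}\label{as:noise}
A data call at $x\in\cB$ returns $f_i'(x)+\zeta$, where, conditionally on the past,
$\E\zeta=0$ and $\E\norm\zeta_*^2\le\sigma^2$.
\end{assumption}
This is the function class of \cite{Lan12}. It contains the smooth case $H=0$ and the
Lipschitz case $L=0$. We call an instance \emph{admissible} if both assumptions hold.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $N,T,S\ge1$ and $\alpha=2L/S^2+(H+\sigma)/(R\gamma_S\sqrt S)$. For every norm and every
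graph, Algorithm~\ref{alg:main} is an $(N,T,S)$-algorithm, and on every admissible instance
\[
\E\Err(p)\le 2\Lambda R\,\frac{\beta_N}N+6\Lambda R\,\frac{\tau_T}{\sqrt T}
+2(H+\sigma)R\,\frac{\gamma_S}{\sqrt S}+2LR^2\,\frac{\gamma_S^2}{S^2}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Fix $E\ne\{0\}$, a
weighted graph, $N,T,S\ge1$, and parameters with $\Lambda\ge LR+H$. For all large enough
$K$, every $(N,T,S)$-algorithm on $\ell_2^K(E)$ has an admissible instance, with noiseless
oracles, on which
\[
\E\Err(p)\ge c_0\Big(\Lambda R\,\frac{\beta_N}N+\Lambda R\,\frac{\tau_T}{\sqrt T}
+HR\,\frac{\gamma_S}{\sqrt S}+LR^2\,\frac{\gamma_S^2}{S^2\ln(S+2)}\Big).
\]
\end{theorem}

The communication term does not come from the restriction to oracles.

\begin{theorem}[Unrestricted local computation]\label{thm:bits}
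Fix $E\ne\{0\}$ and $N\ge1$. There is $c_1=c_1(E,N)>0$ such that the following holds for
all large enough $K$. Two workers have complete knowledge of their own compact convex sets
$\cX_1,\cX_2$, which intersect and lie in the ball of radius $R$ of $\ell_2^K(E)$. Every
randomized protocol with $N$ rounds, messages of at most $e^{c_1K}$ bits, and outputs
$p_i\in\cX_i$ has an input on which $\E\norm{p_1-p_2}\ge c_0R\beta_N/N$. Conversely,
messages of $O(K\dim E\cdot\log(2N))$ bits suffice for $\norm{p_1-p_2}=O(R\beta_N/N)$.
\end{theorem}

These bounds characterize classes of Banach spaces. Take two workers, $R=\Lambda=H=1$ and
$L=\sigma=0$. For a Banach space $Z$, let $N_Z(\varepsilon)$ be the least $N$ with this
property: for each finite-dimensional $E\subseteq Z$ there are $T,S$ such that, for every
$K$, some $(N,T,S)$-algorithm has worst-case expected error at most $\varepsilon$ on
$\ell_2^K(E)$. Define $T_Z$ and $S_Z$ by exchanging the roles of the three budgets.

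\begin{corollary}\label{cor:char}
For every Banach space $Z$, as $\varepsilon\to0$:
\begin{enumerate}
\item $N_Z(\varepsilon)=O(1/\varepsilon)$ if and only if $Z$ is UMD.
\item $T_Z(\varepsilon)=O(1/\varepsilon^2)$ if and only if $Z$ has martingale type $2$.
\item $S_Z(\varepsilon)=O(1/\varepsilon^2)$ if and only if $Z$ has martingale cotype $2$.
\item All three bounds hold if and only if $Z$ is isomorphic to a Hilbert space.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof Sketch]
The complete proofs are in Appendix~\ref{app:proofs}. They have three steps.

\textbf{Step 1}: We turn inequalities for martingales into inequalities for the iterates.

\begin{lemma}\label{lem:track}
Take finitely many tokens with the same ball $\cB$ and horizon $n$. At each step $s$,
partition them into groups in any way, and apply \textsc{Track} to each group $\Pi$ with
any input $g_{s,\Pi}$. Then \eqref{eq:track} can always be satisfied. For every
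$x^*\in\cB$, the returned points $x_{s,\Pi}$ and the final lists $z^\pi$ obey
\[
\sum_{s,\Pi}\ip{g_{s,\Pi}}{x_{s,\Pi}-x^*}+\sum_\pi C_\pi(z^\pi)\le\sum_\pi V(C_\pi).
\]
\end{lemma}
The values of the edge, dual and data tokens are controlled by $\beta_N$, $\tau_T$ and
$\gamma_S$. Adding them gives Theorem~\ref{thm:upper}.

\textbf{Step 2}: We make all steps of a nearly extremal martingale contribute equally, by
delaying it for a random time. A \emph{level-$t$ difference} is an $\cF_t$-measurable
random vector $u$ with $\E[u\mid\cF_{t-1}]=0$.

\begin{lemma}\label{lem:equal}
For every $n\ge1$, each of the following exists on a finite probability space with a
filtration $(\cF_t)_{t=0}^n$. All the random vectors have $L_2$ norm at most $1$.
\begin{enumerate}
\item[(a)] Martingales $(M_t)_{t=0}^n$ in $E$ and $(Y_t)_{t=0}^n$ in $E^*$, and a number
$\theta\ge\beta_n/(16n)$, such that $\E\ip{Y_s}{M_t}$ equals $\theta$ when $\min\{s,t\}$ is
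odd and $0$ when it is even.
\item[(b)] Level-$t$ differences $w_t$ in $E^*$ for $1\le t\le n$, an $\cF_n$-measurable
$M$ in $E$, and a number $\theta\ge\gamma_n/(8\sqrt n)$, such that $\E\ip{w_t}M=\theta$ for
all $t$.
\end{enumerate}
\end{lemma}

\textbf{Step 3}: We place independent samples of these martingales in the $K$ blocks. For
the communication bound, one worker receives the convex hull of the even terms and another
that of the odd terms. Both also receive the last term. A worker that has seen the first
$t$ terms cannot find a direction that distinguishes the later ones from term $t$. Each
round therefore uncovers at most one new term. Until the last term is reached, the known
parts of the two sets remain about $\theta$ apart. Part (b) gives the bounds for LO calls
and data calls in a similar way.
\end{proof}

\textbf{Remark}: There are uniformly convex and uniformly smooth spaces that are not UMD
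\cite{Bou,Pisier}. For these spaces, dimension-free convergence is possible, but
$O(1/\varepsilon)$ rounds do not suffice. Also, the instances behind the first two terms of
Theorem~\ref{thm:lower} have $f_i=0$, so they are smooth and have zero Lagrange
multipliers. Taking $E=\R$ shows that the communication and LO rates of \cite{NLZ} for
convex problems cannot be improved when the sets are private.

\section{Discussion}\label{sec:disc}
Each cost of problem \eqref{eq:problem} is determined by its own invariant of the norm. The
three behave differently: in $\ell_p$ with $1<p<\infty$, the exponents for data and LO calls
change with $p$, while the exponent for communication does not.

Several questions remain open. Our potentials are suprema over martingales, and we do not
know how to evaluate them efficiently for a general norm. The lower bounds are proved on
$\ell_2^K(E)$ and need not hold on $E$ itself. The smooth term is tight only up to a factor
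$\ln(S+2)$. The noise term is matched only when $\sigma=O(H)$; for smooth objectives,
averaging the noise across workers can improve it. We have not treated strongly convex
objectives.

\appendix

\section{Discussions on the distances in the communication network}\label{app:network}
The gap \eqref{eq:err} compares neighbors, as does the Laplacian criterion of \cite{NLZ}.
The topology matters once we compare distant workers.

Let the weights $c_{ij}$ be supported on arbitrary pairs, and let $\bar\ell$ be the weighted
mean of their graph distances. Route each pair along a shortest path. Give each edge token
the total weight routed through its edge, and define $\Lambda_i$ from the weights of the
pairs that contain $i$. The edge weights now sum to $\bar\ell$. By the triangle inequality,
\eqref{eq:master} below holds with its last term multiplied by $\bar\ell$. So only the first
term of Theorem~\ref{thm:upper} changes, to $2\bar\ell\Lambda R\beta_N/N$.

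Conversely, give the two sets of the communication instance in Appendix~\ref{app:lower} to
workers at distance $\ell\le N$, and give everyone else $\cB$. The counters in that proof
then stay at most $n'=1+\lfloor N/\ell\rfloor$, so these two workers disagree by
$\Omega(R\beta_{n'}/n')$. For UMD spaces both bounds have order $R\ell/N$.

\section{Proof of key results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:track}}
We use two classical facts.
\begin{itemize}
\item If the domains of finitely many proper convex functions $\phi_j$ have a common
interior point, then $(\sum_j\phi_j)^*(w)=\min\{\sum_j\phi_j^*(w_j):\sum_jw_j=w\}$, and the
minimum is attained \cite[Theorem 16.4]{Rock}.
\item If $F(x,\xi)$ is convex and continuous in $x$ on a compact convex set, and concave in
$\xi$ on a convex set, then $\min_x\sup_\xi F=\sup_\xi\min_xF$ \cite{Fan}.
\end{itemize}
The function $U_s(z;\xi)$ is bounded. It is convex in $z$, and it inherits the modulus of
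continuity of $C$ in $z$. It is concave in $\xi$, since two martingales can be mixed by a
coin revealed at time $s+1$. Prefixing a martingale of mean $\xi$ with the constant $\xi$
shows that
\begin{equation}\label{eq:prefix}
U_s((z,\xi);\xi)\le U_{s-1}(z;\xi).
\end{equation}
Consider one call of \textsc{Track}, and put
\[
F(x,\xi)=\ip g{x-\xi}+\sum_{\pi\in\Pi}\big[U^\pi_s((z^\pi,x);\xi)-\ip{w^\pi}\xi\big].
\]
Apply the first fact to the functions $-U_s^\pi((z^\pi,x);\cdot)$ with domain $\cB$. For
each $x$ it gives vectors $\tilde w^\pi$, with the required sum, for which the left side of
\eqref{eq:track} equals $\sup_\xi F(x,\xi)$. By the second fact and \eqref{eq:prefix},
\[
\min_x\sup_\xi F(x,\xi)=\sup_\xi\min_xF(x,\xi)\le\sup_\xi F(\xi,\xi)
\le\sum_{\pi\in\Pi}\Psi^\pi_{s-1}(z^\pi,w^\pi).
\]
Hence \eqref{eq:track} has a solution. The potentials are continuous and convex, so the
solution set is closed and convex and has a closed graph. Its element of least Euclidean
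norm is a Borel choice.

Now add \eqref{eq:track} over all calls. Each initial potential equals $V(C_\pi)$. Each
final potential is at least $C_\pi(z^\pi)-\ip{w^\pi}{x^*}$. The final vectors $w^\pi$ sum to
$\sum_{s,\Pi}g_{s,\Pi}$. This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
The algorithm uses $N-1$ rounds, all workers call their oracles at the same times, and
$p_i\in\cX_i$. Let $x^*$ solve \eqref{eq:problem}. Write $\bar x_i=\int_0^1x_i$ and
$\Delta_{i,k}=\Delta_k(x_i)$. Let $g_i(t)$ and $y_i(t)$ be the vectors used to compute
$x_i(t)$.

\textbf{Values of the tokens.} Let $z$ be a martingale path in $\cB$. For $s\in(0,1/N]$, the
points $M_r=z(s+\frac{r-1}N)$ form a martingale of length $N$. Up to sign,
$\sum_r(-1)^{r-1}M_r$ is the sum of $dM_r$ over $r\equiv N\pmod 2$. This is the average of
two sign transforms, so its $L_2$ norm is at most $\beta_NR$. Integrating over $s$ shows
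that an edge token has value at most $\Lambda c_{ij}R\beta_N/N$.

For $t\in I_k$, the vector $z(t)-z(t_{k-1})$ is a conditional expectation of
$z(t_k)-z(t_{k-1})$. By Jensen's inequality,
$\E\Delta_k(z)^2\le\E\norm{z(t_k)-z(t_{k-1})}^2$. So a data token has value at most
$\alpha\gamma_S^2R^2/m$. By Cauchy--Schwarz, a dual token has value at most
$2R\tau_T\sqrt T$.

\textbf{Consensus.} The paths $z,z'$ of the two tokens of an edge $\{i,j\}$ satisfy
$\int\epsilon z-\int\epsilon z'=\pm(\bar x_i-\bar x_j)$. Their costs therefore sum to at
least $\Lambda c_{ij}\norm{\bar x_i-\bar x_j}$. Lemma~\ref{lem:track}, applied to all data
and edge tokens, gives
\begin{equation}\label{eq:master}
\sum_i\int_0^1\Big\langle\frac{g_i}m+\Lambda_iy_i,\;x_i-x^*\Big\rangle dt
+\frac\alpha m\sum_{i,k}\Delta_{i,k}^2+\Lambda\Cons(\bar x)
\le\alpha\gamma_S^2R^2+2\Lambda R\frac{\beta_N}N .
\end{equation}

\textbf{Linear oracle error.} Fix $i$. Put $r_l=T\int_{I'_l}x_i-v_{i,l}$, so that
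$\norm{r_l}\le2R$ and $\sum_lr_l=T(\bar x_i-p_i)$. Let $y^1,\dots,y^T$ be the list of the
dual token, and let $y^0=0$. For $\norm y_*\le1$, Lemma~\ref{lem:track} gives
\[
\sum_l\ip y{r_l}\le\sum_l\big(\ip{y^l}{r_l}-2R\norm{y^l-y^{l-1}}_*\big)+2R\tau_T\sqrt T
\le\sum_l\ip{y^{l-1}}{r_l}+2R\tau_T\sqrt T .
\]
On $I'_l$ we have $y_i=y^{l-1}$. Also $\ip{y^{l-1}}{v_{i,l}}\ge\ip{y^{l-1}}{x^*}$, because
$x^*\in\cX_i$. Maximizing over $y$ yields
\begin{equation}\label{eq:lo}
\norm{\bar x_i-p_i}\le\int_0^1\ip{y_i}{x_i-x^*}\,dt+2R\frac{\tau_T}{\sqrt T}.
\end{equation}

\textbf{Data oracle error.} This part is the accelerated estimate of \cite{Lan12}. Fix $i$
and drop it from the notation. Put $a_k=|I_k|$, $u_k=a_k^{-1}\int_{I_k}x$ and
$\bar x^k=t_k^{-1}\int_0^{t_k}x$, with $\bar x^0=0$. Then
$\norm{\bar x^k-\underline x_k}=a_k\Delta_k/t_k$. Moreover $a_k^2/t_k\le4/S^2$ and
$\sum_ka_k^2\le2/S$. Apply Assumption~\ref{as:inst} at $\underline x_k$, and bound the
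linearization by $f$ at $\bar x^{k-1}$ and at $x^*$. We obtain
\[
t_kf(\bar x^k)\le t_{k-1}f(\bar x^{k-1})+a_kf(x^*)+a_k\ip{f'(\underline x_k)}{u_k-x^*}
+\frac{2L}{S^2}\Delta_k^2+Ha_k\Delta_k .
\]
On $I_k$ we have $g=f'(\underline x_k)+\zeta_k$, and
\[
-\ip{\zeta_k}{u_k-x^*}\le\norm{\zeta_k}_*\Delta_k-\ip{\zeta_k}{x(t_{k-1})-x^*}.
\]
The last pairing has mean zero. With $\kappa=(H+\sigma)/(R\gamma_S\sqrt S)$, we use
\[
a_k(H+\norm{\zeta_k}_*)\Delta_k\le\kappa\Delta_k^2+a_k^2(H+\norm{\zeta_k}_*)^2/(4\kappa).
\]
If $H+\sigma=0$, these terms are absent. Summing over $k$ gives
\begin{equation}\label{eq:data}
\E f_i(\bar x_i)-f_i(x^*)\le\E\Big[\int_0^1\ip{g_i}{x_i-x^*}\,dt
+\alpha\sum_k\Delta_{i,k}^2\Big]+\frac{(H+\sigma)R\gamma_S}{2\sqrt S}.
\end{equation}

\textbf{Conclusion.} By Lipschitz continuity and the triangle inequality,
\[
\Err(p)\le\frac1m\sum_i\big(f_i(\bar x_i)-f_i(x^*)\big)+\Lambda\Cons(\bar x)
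+\sum_i\Lambda_i\norm{\bar x_i-p_i}.
\]
Insert \eqref{eq:lo} and \eqref{eq:data}, use $\sum_i\Lambda_i=3\Lambda$, and apply
\eqref{eq:master}. \qed

\subsection{Proof of Lemma \ref{lem:equal}}
Multiplying a martingale by an independent sign, revealed at time $1$, preserves all the
norms in Definition~\ref{def:const}. So we may start from a martingale $(M^\circ_t)_{t=0}^n$
with $M^\circ_0=0$, a trivial $\cF_0^\circ$ and $\Lt{M_n^\circ}=1$. Extend martingales and
their filtration constantly to $t<0$ and to $t>n$. Let $D$ be independent and uniform on
$\{1-n,\dots,n-1\}$. Let $\cF_t$ reveal $D$ and the atom of $\cF^\circ_{t-D}$, and put
\[
M_t=\tfrac12\big(M^\circ_{t-D}-M^\circ_{-D}\big),\qquad 0\le t\le n .
\]
This is a martingale with $M_0=0$ and $\Lt{M_t}\le1$. For all $s,t\in\{1,\dots,n\}$, we have
$t-D=s$ with probability $1/(2n-1)$.

(a) Choose $M^\circ$ and signs with $\Lt{\sum_s\epsilon_s\,dM^\circ_s}\ge\beta_n/2$. We may
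assume $\epsilon_s=(-1)^{s-1}$, after merging consecutive steps of equal sign, appending
zero steps, and possibly reversing all signs. Take a unit vector $Y^\circ\in L_2(E^*)$ that
norms this transform, and let $Y^\circ_s=\E[Y^\circ\mid\cF^\circ_s]$. The numbers
$\theta_s=\E\ip{dY^\circ_s}{dM^\circ_s}=\E\ip{Y^\circ}{dM^\circ_s}$ satisfy
$\sum_s(-1)^{s-1}\theta_s\ge\beta_n/2$. Put
$Y_t=\frac12(-1)^D(Y^\circ_{t-D}-Y^\circ_{-D})$. Then
\[
\E\ip{dY_t}{dM_t}=\frac1{4(2n-1)}\sum_{s=1}^n(-1)^{t-s}\theta_s=(-1)^{t-1}\theta,
\]
where $\theta\ge\beta_n/(16n)$ does not depend on $t$. Differences of distinct levels have
expected pairing zero, so summing proves (a).

(b) Choose $M^\circ$ with $\sum_s\Lt{dM_s^\circ}^2\ge\gamma_n^2/2$. Then $\Lt{dM_t}$ does
not depend on $t$ and is at least $\gamma_n/(4\sqrt n)$. Let $\tilde w_t$ be an
$\cF_t$-measurable unit vector of $L_2(E^*)$ that norms $dM_t$. Put
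$w_t=\frac12(\tilde w_t-\E[\tilde w_t\mid\cF_{t-1}])$ and $M=M_n$. Then
$\E\ip{w_t}M=\E\ip{w_t}{dM_t}=\frac12\Lt{dM_t}$. \qed

\subsection{Hiding a martingale in the blocks}
Fix a finite filtered probability space $\Omega$, and draw independent samples
$\omega^1,\dots,\omega^K$ from it. For a function $u$ on $\Omega$ with values in $E$ or
$E^*$, put
\[
\wh u=K^{-1/2}\big(u(\omega^1),\dots,u(\omega^K)\big).
\]
Below, $o(1)$ refers to $K\to\infty$ with all other parameters fixed, uniformly over
algorithms. By the law of large numbers, $\norm{\wh u}\to\Lt u$ and
$\ip{\wh y}{\wh u}\to\E\ip yu$ in probability. Let $\cG_t$ be generated by the randomness of
the algorithm and by the atoms of $\cF_t$ that contain $\omega^1,\dots,\omega^K$.

Fix $\eta>0$ and a finite family $\mathcal D$ of differences, each with its level. A primal
or dual vector $q$ is \emph{$t$-blind} if $|\ip q{\wh u}|\le\eta\norm q$ for every
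$u\in\mathcal D$ of level greater than $t$ with which it can be paired. An oracle has
\emph{advance} $\nu$, where $\nu(t)\ge t$, if for each $t$ it agrees on all $t$-blind queries
with a \emph{truncated oracle} that is determined by $\cG_{\nu(t)}$.

Give each worker a counter that starts at $0$. A call to an oracle of advance $\nu$ changes
the counter from $t$ to $\nu(t)$. A communication round replaces it by the largest counter
among the worker and its neighbors.

\begin{lemma}\label{lem:hide}
Suppose that every oracle has an advance, and that the instance is admissible with
probability $1-o(1)$. Then, with probability $1-o(1)$, the output of each worker is
$t$-blind, where $t$ is its final counter.
\end{lemma}
\begin{proof}
Consider an ideal run in which each call is answered by the truncated oracle for the
caller's current counter. Stop any worker that attempts more than $S+T$ calls.

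A worker whose counter is at most $t$ has been influenced only by truncated oracles that
are determined by $\cG_t$. By induction over its history, its view and its counter are
unchanged if the samples are changed within the same atoms of $\cF_t$. Let $q$ be the $j$-th
query of a given worker, or its output. Set $q=0$ if there is no such query or if the
counter at that moment is at least $s$. Then $q$ is $\cG_{s-1}$-measurable.

Let $u$ have level $s$. Given $\cG_{s-1}$, the terms of
$\ip q{\wh u}=K^{-1/2}\sum_k\ip{q_k}{u(\omega^k)}$ are independent and centered. The
variance of the sum is at most $\norm q^2\max_\Omega\norm u^2/K$. Apply Chebyshev's
inequality and a union bound over at most $m(S+T+1)|\mathcal D|$ pairs $(q,u)$. With
probability $1-o(1)$, every query and output of the ideal run is blind at the current
counter. On this event, for an admissible instance, the ideal run is the true run.
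\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
By scaling, take $R=2$. We construct three random instances. Each is admissible with
probability $1-o(1)$, always has $\Err\ge0$ when admissible, and forces a large error with
probability $1-o(1)$. Averaging over the samples gives a fixed admissible instance with at
least half that error in expectation. Taking the worst of the three proves the theorem.

In each case $\theta\le1$ comes from Lemma~\ref{lem:equal}, and we set
$\eta=\theta/(100(n+1))$. Advances are capped at the last level. Oracles that do not depend
on the samples have advance $\nu(t)=t$.

\textbf{Sets built from lists.} The first two instances have $f_i=0$. For a list
$(a_t)_{t\in I}$ with $I\subseteq\{0,\dots,n+1\}$ and $\Lt{a_t}\le1$, define
\[
\cX(a,I)=\conv\bigcup_{t\in I}\big\{x:\norm{x-\wh a_t}\le\delta_t\big\},\qquad
\delta_t=2\eta(n+1-t)\le\theta/50 .
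\]
This set lies in $\cB$ with probability $1-o(1)$. On a query $q$, its LO oracle takes the
least index $t$ that minimizes the score $\ip q{\wh a_t}-\delta_t\norm q_*$. It returns
$\wh a_t-\delta_t\,\mathsf j(q)$, where $\mathsf j$ is a fixed Borel map with
$\norm{\mathsf j(q)}\le1$ and $\ip q{\mathsf j(q)}=\norm q_*$. This is an exact minimizer.

Split the workers into two groups so that the edges between the groups have weight at least
$1/2$. Such a split exists because a random split achieves this on average. Give one group
$A=\cX(a,I_A)$ and the other $B=\cX(a,I_B)$, where $I_A$ and $I_B$ share their last index.

In both instances we exhibit $y,y'$ with $\Lt y\le1$ and $\Lt{y'}\le2$ such that
$y'-y\in\mathcal D$ is a difference of the last level, and
\begin{equation}\label{eq:cert}
\E\ip{y'}{a_t}=b_A\ \ (t\in I_A),\qquad \E\ip y{a_t}=b_B\ \ (t\in I_B),\qquad
|b_A-b_B|=\theta .
\end{equation}
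Suppose that no counter reaches the last level. By Lemma~\ref{lem:hide} and the law of large
numbers, with probability $1-o(1)$ all outputs $p_i\in A$ and $p_j\in B$ satisfy
\[
|\ip{\wh{y'}}{p_i}-b_A|\le\tfrac\theta{25}+o(1),\qquad
|\ip{\wh y}{p_j}-b_B|\le\tfrac\theta{50}+o(1),\qquad
|\ip{\wh{y'}-\wh y}{p_i}|\le2\eta .
\]
Hence $|\ip{\wh y}{p_i-p_j}|\ge0.9\,\theta$ and $\norm{p_i-p_j}\ge\theta/2$. It follows that
$\Err(p)\ge\Lambda\theta/4$.

\textbf{Communication.} Take the even $n\in\{N+2,N+3\}$ and the martingales of
Lemma~\ref{lem:equal}(a). Let $\mathcal D=\{dM_1,\dots,dM_n,dY_n\}$ and
\[
a_t=M_t,\qquad I_A=\{0,2,\dots,n\},\qquad I_B=\{1,3,\dots,n-1\}\cup\{n\}.
\]
Then \eqref{eq:cert} holds with $y=Y_{n-1}$, $y'=Y_n$, $b_A=0$ and $b_B=\theta$.

For either index set $I$, let $\nu(t)$ be the least element of $I$ that is at least $t$. If
$q$ is $t$-blind and $s>\nu(t)$, then
\[
|\ip q{\wh M_s-\wh M_{\nu(t)}}|\le(s-\nu(t))\,\eta\norm q_*
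\le(\delta_{\nu(t)}-\delta_s)\norm q_* .
\]
So index $s$ does not score better than index $\nu(t)$. Restricting the oracle to indices at
most $\nu(t)$ shows that it has advance $\nu$. Since $\nu(t)\le t+1$ and
$\nu(\nu(t))=\nu(t)$, the largest counter grows by at most one in each phase. It ends at
most at $N+1<n$. Therefore $\Err(p)\ge\Lambda\beta_N/(64(N+3))$.

\textbf{LO calls.} Take $n=T$ and apply Lemma~\ref{lem:equal}(b) to $E^*$. We get level-$t$
differences $a_1,\dots,a_n$ in $E$, and $y$ in $E^*$, with
$\E\ip y{a_t}=\theta\ge\tau_T/(8\sqrt T)$. Add a level $n+1$ that reveals an independent
sign $\varsigma$. Fix unit vectors $e\in E$ and $e^*\in E^*$ with $\ip{e^*}e=1$, and put
\[
a_0=0,\quad a_{n+1}=\varsigma e,\quad y'=y+\theta\varsigma e^*,\quad
I_A=\{1,\dots,n+1\},\quad I_B=\{0,n+1\}.
\]
Let $\mathcal D=\{a_1,\dots,a_{n+1},y'-y\}$. Then \eqref{eq:cert} holds with $b_A=\theta$
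and $b_B=0$.

Let $q$ be $t$-blind with $t\le n$. Then $|\ip q{\wh a_s}|\le\eta\norm q_*$ for all $s>t$. So
the oracle of $A$ selects an index at most $t+1$, and the oracle of $B$ selects index $0$.
Their advances are $t+1$ and $t$. No counter exceeds $T$, and therefore
$\Err(p)\ge\Lambda\tau_T/(32\sqrt T)$.

\textbf{Data calls.} Take $n=S+2$, the vectors of Lemma~\ref{lem:equal}(b), and
$\mathcal D=\{w_1,\dots,w_n\}$. Put $\delta=\theta/(4n)$ and $\rho=1+1/\ln n$, and define
\[
h(x)=\max\Big\{\sum_{t=1}^n\lambda_t\big(-\ip{\wh w_t}x-t\delta\big)
-\frac\delta4\norm\lambda_\rho^2\;:\;\lambda\ge0,\ \sum_t\lambda_t=1\Big\}.
\]
The function $\frac12\norm\cdot_\rho^2$ is $(\rho-1)$-strongly convex in $\ell_\rho$, and
$\norm\cdot_1\le\mathrm e\norm\cdot_\rho$ on $\R^n$. So the penalty is
$\delta/(2\mathrm e^2\ln n)$-strongly convex in $\ell_1$. With probability $1-o(1)$ all
$\norm{\wh w_t}_*\le2$. In that case $h$ is convex, $2$-Lipschitz and
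$(8\mathrm e^2\ln n/\delta)$-smooth. Give every worker
\[
\cX_i=\cB,\qquad f_i=\mu h,\qquad \mu=\max\{H/4,\ L\delta/(8\mathrm e^2\ln n)\}.
\]
Either value of $\mu$ satisfies the inequality in Assumption~\ref{as:inst}, and
$2\mu\le\Lambda$.

We have $\nabla h(x)=-\sum_t\lambda_t\wh w_t$ at the unique maximizer $\lambda$. Let
$x\in\cB$ be $t$-blind, and move mass from an index $s>t+1$ to the index $t+1$. The linear
part grows at rate at least $\delta-4\eta>\delta/2$. The penalty grows at rate at most
$\delta/2$, since the partial derivatives of $\norm\lambda_\rho^2$ lie in $[0,2]$ on the
simplex. So the maximizer is supported on $\{1,\dots,t+1\}$, and the data oracle has advance
$t+1$.

No counter exceeds $S<n$. Using Lemma~\ref{lem:hide} and putting all the mass on index $n$,
we get $h(p_i)\ge-2\eta-n\delta-\delta/4\ge-\theta/3$ for all $i$. On the other hand,
$\wh M\in\cB$ and $h(\wh M)\le-\theta+o(1)$ with probability $1-o(1)$. Hence
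$\Err(p)\ge\mu\theta/2$. Since $\theta\ge\gamma_S/(8\sqrt{3S})$, this gives the last two
terms of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:bits}}
\textbf{A tree of martingale paths.} Take $R=2$, the even $n\in\{N+1,N+2\}$, and $M,Y,\theta$
from Lemma~\ref{lem:equal}(a). Since $E$ has finite dimension, there is an integer $h$ such
that the average of $h$ copies of $dY_n$, conditionally independent given $\cF_{n-1}$, has
$L_2$ norm at most $\theta/16$.

Consider the complete $W$-ary tree of depth $n$. Label it independently for each of the $K$
blocks. The root gets a random atom of $\cF_0$. Each node of depth $t\ge1$ gets an atom of
$\cF_t$, drawn independently given the atom of its parent. Evaluating $M_t$ and $Y_t$ on
these atoms and scaling by $K^{-1/2}$ gives vectors $\wh M(u)$ and $\wh Y(u)$ at each node
$u$ of depth $t$. If the last common ancestor of $u$ and $u'$ has depth $s$, then
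$\E\ip{\wh Y(u)}{\wh M(u')}=\E\ip{Y_s}{M_s}$. We require three properties.
\begin{enumerate}
\item[(i)] All $\wh M(u)$ and $\wh Y(u)$ have norm at most $2$.
\item[(ii)] Each $\ip{\wh Y(u)}{\wh M(u')}$ is within $\theta/8$ of $\theta$ if $s$ is odd,
and within $\theta/8$ of $0$ if $s$ is even.
\item[(iii)] Any $h$ distinct leaves $u_1,\dots,u_h$ with a common parent $u$ satisfy
$\norm{\wh Y(u)-\frac1h\sum_j\wh Y(u_j)}_*<\theta/8$.
\end{enumerate}
These are $O(W^{2n+h})$ conditions. After the norms are squared, each asks that an average
of $K$ independent bounded variables be within a fixed distance of its mean. By Hoeffding's
inequality, some labeling satisfies all of them with $W=\lceil e^{2c_1K}\rceil$, if
$c_1=c_1(E,N)$ is small and $K$ is large. Fix such a labeling.

\textbf{The sets.} Each internal node gets an independent uniform pointer to one of its
children. Worker $1$ holds the pointers at odd depths, and worker $2$ those at even depths.
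Let $\cX_i$ be the convex hull of $\wh M(u)$ over the leaves $u$ whose path from the root
follows every pointer of worker $i$ that it meets. Let $u^*$ be the leaf reached by following
all pointers, and let $u^-$ be its parent. Then $\wh M(u^*)\in\cX_1\cap\cX_2$.

The last common ancestor of $u^*$ and any leaf of worker $1$ has even depth. That of $u^-$
and any leaf of worker $2$ has odd depth. So (ii) gives $\ip{\wh Y(u^*)}{p_1}\le\theta/8$
and $\ip{\wh Y(u^-)}{p_2}\ge7\theta/8$. If $\norm{p_1-p_2}\le\theta/4$, then (i) implies
\[
\ip{\wh Y(u^-)-\wh Y(u^*)}{p_2}\ge\theta/4 .
\]
By (iii) and $\norm{p_2}\le2$, fewer than $h$ children of $u^-$ can satisfy this inequality
in place of $u^*$. Thus $u^-$ and $p_2$ determine a list of fewer than $h$ candidates for the
last pointer, which belongs to worker $1$.

\textbf{The last pointer stays hidden.} This is a form of the argument in \cite{NW}. Fix the
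randomness of the protocol. Pad it to $n-1$ rounds with messages of $b=O(e^{c_1K})$ bits.
Let $P_1,\dots,P_n\in\{1,\dots,W\}$ be the pointers on the path to $u^*$. Let $\cH_r$
consist of $P_1,\dots,P_r$ and the messages of the first $r$ rounds. Let $\eta_r$ be the
expected total variation distance from uniform of the law of $P_r$ given $\cH_{r-1}$. Then
$\eta_1=0$.

Let $\cH'$ be $\cH_{r-1}$ together with the round-$r$ message of the owner of $P_{r+1}$. Let
$\xi_1,\dots,\xi_W$ be this owner's pointers at the children of the node reached by
$P_1,\dots,P_{r-1}$, so that $P_{r+1}=\xi_{P_r}$. Conditioning on $\cH_{r-1}$, $\cH'$ or
$\cH_r$ restricts the two tables of pointers to a product set, so they remain independent.
Therefore $P_r$ has the same law given $\cH'$ as given $\cH_{r-1}$, and $\xi$ has the same
law given $\cH_r$ as given $\cH'$. Let $e_j$ be the distance from uniform of the law of
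$\xi_j$ given $\cH'$. Then
\[
\eta_{r+1}=\E\,e_{P_r}\le\eta_r+\frac1W\sum_{j=1}^W\E\,e_j .
\]
The $\xi_j$ are independent and uniform, and they are independent of $P_1,\dots,P_{r-1}$.
So the mutual informations satisfy $\sum_jI(\xi_j;\cH')\le I(\xi;\cH')\le2nb$. Pinsker's and
Jensen's inequalities give $\eta_{r+1}\le\eta_r+\sqrt{nb/W}$.

Given $\cH_{n-1}$, the output $p_2$ is independent of $P_n$. Hence
\[
\Pr\big[\norm{p_1-p_2}\le\theta/4\big]\le h/W+n\sqrt{nb/W}=o(1).
\]
Averaging over the inputs and the randomness proves the lower bound, since
$\theta\ge\beta_N/(48N)$.

\textbf{Short messages suffice.} Run Algorithm~\ref{alg:main} with $f_i=0$, $\alpha=0$ and
$\Lambda=1$, and with $T$ so large that $\tau_T/\sqrt T\le1/N$. Whenever an edge token is
sent, round its partial integral to within $R/N^2$ and its vector $w$ to within $1/N^2$. Its
potential is $1$-Lipschitz in the first vector and $R$-Lipschitz in the second. So the $O(N)$
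roundings change \eqref{eq:master} by $O(R/N)$ in total.

It remains to bound the vectors that are rounded. The partial integrals have norm $O(R)$.
The inputs to the data and edge tokens have total norm at most $3$. Their values are $O(R)$,
and $\Psi_s(z,w)\ge R\norm w_*$ because the costs are nonnegative. Summing \eqref{eq:track}
up to any time therefore gives $\norm w_*=O(1)$. Nets of these two balls at the stated
accuracies can be indexed with $O(K\dim E\cdot\log(2N))$ bits. \qed

\subsection{Proof of Corollary \ref{cor:char}}
By definition, $Z$ is UMD exactly when $\beta_n(E)$ is bounded over all $n$ and all
finite-dimensional $E\subseteq Z$. Suppose that it is bounded. Then some
$N=O(1/\varepsilon)$ makes the first term of Theorem~\ref{thm:upper} at most
$\varepsilon/2$. For each $E$, the other terms tend to zero as $T,S\to\infty$, uniformly in
$K$.

Conversely, suppose that $N_Z(\varepsilon)\le C/\varepsilon$ for small $\varepsilon$. Take
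$\varepsilon=C/n$ with $n$ large. Theorem~\ref{thm:lower} gives $c_0\beta_n(E)/n\le C/n$ for
every $E$. Since $\beta_n$ is nondecreasing, $Z$ is UMD.

The same argument with $\tau_n$ and $\gamma_n$ proves the second and third statements.
Martingale type $2$ and cotype $2$ imply Rademacher type $2$ and cotype $2$. A space with
both is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kw}. Conversely, all three
sequences are bounded in such a space. \qed

\end{document}
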